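# A Short Proof of the Imitation Test for Finite-Length Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalva-Zuasti and Ryall (2003) give a graphical test for whether one extensive-form game can reproduce every distribution on action profiles generated by another. They delegate the hard step to the Verma–Pearl theorem on equivalent Bayesian networks. We prove the test, that step included, from basic properties of conditional probability, for arbitrary standard Borel action spaces. The core is an induction comparing the last moves of the two games. These moves are either unlinked or linked to the same other moves, and in both cases they can be exchanged. Neither d-separation nor a sequence of edge reversals is needed. We also show that the test, read literally, fails in a three-move game, and we amend one clause in the definition of its diagram. The amendment changes nothing in any game whose distributions factor along the original diagram.

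**Keywords:** observational imitation, extensive-form game, information structure, Markov equivalence, conditional independence

## 1 Introduction

When can data on actions never rule out one game in favor of another? Penalva-Zuasti and Ryall (2003), hereafter PR, approach this question by attaching a directed graph to each game, its *influence opportunity diagram*. Their main result (Propositions 3 and 4 and Corollary 2) concerns a game $\Gamma'$ in which each earlier action is either seen fully or not seen. It says that $\Gamma'$ imitates a game $\Gamma$ with the same outcomes if the two diagrams have the same links and the same converging arrows with unlinked tails. The conclusion persists when arrows are deleted from the diagram of $\Gamma$.

The argument has three steps. Play in $\Gamma$ factors along the diagram of $\Gamma$. A distribution that factors along one diagram factors along the other. Finally, such a distribution can be played in $\Gamma'$. The difficulty lies in the middle step, for which PR cite Verma and Pearl (1990). The shortest earlier route we know turns one graph into the other by reversing suitably chosen edges (Chickering, 1995).

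We prove the middle step without transforming either graph. Let $u$ be the last move of one game and $v$ the last move of the other. The induction hypothesis, applied with $u$ removed, places $v$ immediately before $u$. It then suffices to exchange these two moves, which the chain rule for conditional independence does in one line for each of two cases. The full argument is in Appendix B.3.

One qualification is unavoidable. With the diagram defined as PR print it, their Propositions 1, 3 and 4 are false when players in $\Gamma$ may observe arbitrary functions of earlier actions. We therefore weaken one clause of the definition and prove the test for all games in their class. We also prove that the diagram is unchanged exactly when their Proposition 1 holds for the game. In particular, our result contains their Corollary 2 as printed and every true instance of their Proposition 3.

Section 2 gives two examples, Section 3 fixes the model, and Section 4 states the results. Section 5 compares the proof with earlier ones. Appendix A lists the facts we take from probability theory, and Appendix B contains the proofs.

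## 2 Examples and Intuition

Consider a signalling game with diagram $1\to2\to3$ and a second game with diagram $3\to2\to1$. Their last moves are 3 and 1. Set move 3 aside. By the two-move case, we may generate $a_2$ before $a_1$, which gives the order $2,1,3$. Moves 1 and 3 are now consecutive. They are drawn independently given $a_2$, so the order $2,3,1$ serves equally well. Setting move 1 aside and using the two-move case again gives $3,2,1$. The general proof follows this pattern.

The second example shows what a diagram must record. Three players each choose a bit, and players 1 and 2 observe nothing. In the *parity game* $\Gamma^A$, player 3 observes $a_1+a_2 \bmod 2$. In $\Gamma^B$, she observes $a_2$. Suppose that in $\Gamma^A$ the first two players toss fair coins and the third plays the bit she sees. Then $a_1$ is a fair bit determined by $(a_2,a_3)$. Under every strategy profile of $\Gamma^B$, however, $a_1$ is independent of $(a_2,a_3)$. So $\Gamma^B$ does not imitate $\Gamma^A$. As we show in Section 4.1, PR's definition nevertheless gives the two games the same diagram.

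## 3 The model

We use PR's model, omitting payoffs and perfect recall, which play no part in the proof.

### 3.1 Extensive-form games

A game $\Gamma$ has a finite set $T$ of moves, each belonging to a fixed player, and an order of play $<$. Let $U_r=\{j:j<r\}$. Actions at move $r$ lie in a standard Borel space $(A_r,\mathcal A_r)$. The possible action profiles form a Borel set $\mathbf A\subseteq\prod_r A_r$, which need not be a product. For $W\subseteq T$, we write $\mathbf a_W$ for the coordinates of $\mathbf a$ in $W$, and also for the corresponding random variable.

The information sets at move $r$ partition $\mathbf A$. They are the atoms of a $\sigma$-algebra $\mathcal I_r\subseteq\sigma(\mathbf a_{U_r})$: each belongs to $\mathcal I_r$, and every member of $\mathcal I_r$ is a union of them. The feasible set
$$c_r(\mathbf a)=\{b_r:\mathbf b\in\mathbf A,\ \mathbf b_{U_r}=\mathbf a_{U_r}\}$$
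is constant on information sets. It is $\mathcal I_r$-measurable, in the sense that its graph belongs to $\mathcal I_r\otimes\mathcal A_r$.¹

A strategy profile $\boldsymbol\theta$ consists of $\mathcal I_r$-measurable probability kernels $\theta_r(\cdot\mid\mathbf a)$ concentrated on $c_r(\mathbf a)$, one for each move. Every game is understood to have at least one strategy profile.²

### 3.2 Empirical distribution

Drawing the actions in order from $\boldsymbol\theta$ yields the *empirical distribution* $m_{\boldsymbol\theta}$. It is the unique probability measure on $\mathbf A$ under which each $\theta_r$ is a conditional distribution of $a_r$ given $\mathbf a_{U_r}$.

### 3.3 Imitation and indistinguishability

Two games are *outcome compatible* if their moves can be matched so that they have the same players at each move, the same action spaces and the same set $\mathbf A$. We fix such a matching. The orders of play and the information may differ, and primes mark objects belonging to $\Gamma'$.

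**Definition 1** *$\Gamma'$ imitates $\Gamma$, written $\Gamma\preceq\Gamma'$, if the games are outcome compatible and every empirical distribution of $\Gamma$ is one of $\Gamma'$. They are indistinguishable, written $\Gamma\sim\Gamma'$, if each imitates the other.*

## 4 Establishing imitation between games

### 4.1 Influence opportunity diagrams

**Definition 2** *The diagram $G$ of $\Gamma$ has vertex set $T$. It has an arrow $r\to s$ when $r<s$ and there are $\mathbf a,\mathbf b\in\mathbf A$ such that:*

1. *$a_j=b_j$ for all $j<r$;*
2. *$\mathbf a$ and $\mathbf b$ lie in different information sets at move $s$;*
3. *$a_s\ne b_s$;*
4. *$a_j=b_j$ for all $j>r$ with $j\to s$.*

For fixed $s$, the arrows are determined from the latest $r$ backward, so item 4 is not circular. Let $\Pi_s=\{r:r\to s\}$. A game has *exact information* if $\mathcal I_s=\sigma(\mathbf a_{\Pi_s})$ for all $s$.

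Items 1, 3 and 4 are PR's. In place of item 2 they impose a stronger condition:

> 2°. Some $\mathbf F\in\mathcal I_s$ omits $\mathbf b$ and contains *every* profile that agrees with $\mathbf a$ up to and including move $r$.

We call the resulting graph the *printed diagram* $G^\circ$, with parent sets $\Pi^\circ_s$.

In both $\Gamma^A$ and $\Gamma^B$, the profiles $(0,0,0)$ and $(0,1,1)$ give the printed arrow $2\to3$. No printed arrow leaves move 1, because the profiles with a given $a_1$ meet every information set at moves 2 and 3, which forces $\mathbf F=\mathbf A$. Thus the printed diagrams coincide, and $\Gamma^B$ has exact information in PR's sense. Since $\Gamma^A\not\preceq\Gamma^B$, the printed test fails. Definition 2 supplies the missing arrow $1\to3$ in $\Gamma^A$, through the profiles $(0,0,0)$ and $(1,0,1)$.

### 4.2 Imitation and conditional independence

Given a probability measure $\mu$ on $\mathbf A$, write $(C\perp D\mid E)$ when $\mathbf a_C$ and $\mathbf a_D$ are conditionally independent given $\mathbf a_E$. An *order for* a directed acyclic graph (DAG) on $T$ is a linear order in which all arrows point forward. For a DAG $G$ with parent sets $\Pi_r$ and an order $<$ for it, say that $\mu$ *factors along* $(G,<)$ if
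$$(r\perp U_r\mid\Pi_r)\qquad\text{for all }r\in T.$$

The first two results pass from strategies to independence statements and back.

**Proposition 1** *Every empirical distribution of a game factors along its diagram and order of play.*

**Proposition 2** *Suppose that $\mathcal I'_r=\sigma(\mathbf a_{P_r})$ for each move $r$ of $\Gamma'$, where $P_r\subseteq U'_r$. If a probability measure $\mu$ on $\mathbf A$ satisfies $(r\perp U'_r\mid P_r)$ for all $r$, then $\mu$ is an empirical distribution of $\Gamma'$.*

### 4.3 The test for imitation

Two vertices of a DAG are *linked* if an arrow joins them in either direction. Let $\mathcal E$ be the set of linked pairs. Let $\mathbf S$ be the set of triples $(i,j,k)$ of distinct vertices such that $i\to j\leftarrow k$ and $i,k$ are unlinked. The next lemma is the half of the Verma–Pearl theorem that the test requires.³

**Lemma 1** *Let $G$ and $G'$ be DAGs on $T$ with $\mathcal E=\mathcal E'$ and $\mathbf S=\mathbf S'$, and let $<$ and $<'$ be any orders for them. A probability measure factors along $(G,<)$ if and only if it factors along $(G',<')$.*

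**Proposition 3 (main result)** *Let $\Gamma$ and $\Gamma'$ be outcome compatible games with diagrams $G$ and $G'$, and let $\Gamma'$ have exact information. Suppose $G$ is obtained by deleting zero or more arrows from a DAG $G^*$ with $\mathcal E^*=\mathcal E'$ and $\mathbf S^*=\mathbf S'$. Then $\Gamma\preceq\Gamma'$.*

For the amended diagram, this is PR's Proposition 4, and the case $G^*=G$ is their Proposition 3. Their Corollaries 2 and 3 also follow.

**Corollary 1** *Outcome compatible games of exact information with $\mathcal E=\mathcal E'$ and $\mathbf S=\mathbf S'$ are indistinguishable. A game of perfect information imitates every game with which it is outcome compatible.*

The last result is not part of the proof of the test. It determines when the amendment matters.

**Proposition 4**

*(i) $G^\circ=G$ if and only if every empirical distribution of $\Gamma$ factors along $(G^\circ,<)$. In particular, $G^\circ=G$ if $\Gamma$ has exact information in PR's sense, meaning that $\mathcal I_s=\sigma(\mathbf a_{\Pi^\circ_s})$ for all $s$.*

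*(ii) Let $\Gamma'$ be outcome compatible with $\Gamma$ and have exact information in PR's sense. Suppose their printed diagrams have the same $\mathcal E$ and $\mathbf S$. Then $\Gamma\preceq\Gamma'$ if and only if $G^\circ=G$.*

The factorization in (i) is what PR's Proposition 1 asserts. Hence their Propositions 3 and 4 hold as printed for every $\Gamma$ that satisfies their Proposition 1. By (ii), their Proposition 3 fails for any other $\Gamma$ to which it applies.

## 5 Discussion

The test and its three-step outline are due to PR. Proposition 1 is their factorization result for the amended diagram. Proposition 2 uses the construction of their Lemma 2, with a provision for feasibility on null sets. A later version of their paper (Penalva and Ryall, 2008) presents the diagram as a test of *independence equivalence*. Our remarks on the printed definition concern only the 2003 text, and we have not compared it with the later definition.

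The content of Lemma 1 is due to Verma and Pearl (1990); see also Frydenberg (1990) and Andersson, Madigan and Perlman (1997). Verma and Pearl match the active paths of one graph with those of the other. Passing from paths to distributions then requires the soundness of d-separation (Geiger, Verma and Pearl, 1990).

The closest earlier arguments reverse *covered* edges, meaning edges whose endpoints have the same parents apart from the edge itself. Chickering (1995) finds such an edge among those on which the graphs disagree, by a two-stage extremal choice. He shows that reversing it preserves acyclicity and $\mathbf S$, and he iterates. Kočka, Bouckaert and Studený (2001, Lemma 4.2) take a terminal vertex of the target graph, reverse its outgoing arrows in the other graph one by one, and delete it. To obtain Lemma 1 from either construction, one also applies Bayes' rule at each reversal. For general measures, one further uses the fact that factorization does not depend on the order chosen for a graph (see Lauritzen et al., 1990).

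Our two local exchanges are familiar from that work. The linked case is a covered reversal at the very end of the order. The unlinked case is the usual transposition of conditionally independent neighbors in an order (see Mohammadi et al., 2018). The simplification comes from letting the induction hypothesis bring the two last vertices together, a device borrowed from the textbook proof of the Jordan–Hölder theorem. There is then no edge to search for, no intermediate graph, and no acyclicity to check. Independence of the order becomes the special case $G=G'$. We have not found this proof in the literature.

There is also an algebraic route through characteristic imsets (Hemmecke, Lindner and Studený, 2012), which leads to an identity between products of marginal densities. Such densities may not exist here, for instance when a follower copies a leader's continuously distributed action. Our proof of Lemma 1 uses only symmetry and the chain rule, so it applies to any dependency model with those properties.

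## A Conditional independence

We use two standard facts (Dawid, 1979; Kallenberg, 2002, Theorems 6.3 and 6.4, Propositions 6.6 and 6.8).

**Chain rule.** The statement $(C\perp D\mid E)$ holds exactly when the conditional distribution of $\mathbf a_C$ given $\mathbf a_E$ is also one given $\mathbf a_{D\cup E}$. It is symmetric in $C$ and $D$, and it is unaffected by adding members of $E$ to $D$ or removing them from $D$. Moreover,
$$(C\perp D\cup F\mid E)\iff(C\perp D\mid E)\ \wedge\ (C\perp F\mid E\cup D).\tag{1}$$

**Conditional distributions.** Let $X$ be a random variable with values in a standard Borel space, and let $\mathcal I$ be a sub-$\sigma$-algebra. There is an $\mathcal I$-measurable probability kernel $\kappa$ such that
$$\mathbb E[f(\mathbf a,X)\mid\mathcal I]=\int f(\mathbf a,x)\,\kappa(dx\mid\mathbf a)\quad\text{a.s.}\tag{2}$$
for every bounded $f$ that is measurable for the product of $\mathcal I$ and the Borel sets. In particular, the conditional distribution of the whole profile given $\mathbf a_E$ is almost surely concentrated on $\{\mathbf b:\mathbf b_E=\mathbf a_E\}$. So a bounded measurable function that is constant on each of these sets almost surely equals its conditional expectation given $\mathbf a_E$.

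## B Proofs

### B.1 Proposition 1

Fix $\boldsymbol\theta$ and $s$. We claim that $\theta_s(\cdot\mid\mathbf a)=\theta_s(\cdot\mid\mathbf b)$ whenever $\mathbf a$ and $\mathbf b$ agree on $\Pi_s$.

Suppose not. Then $\mathbf a$ and $\mathbf b$ lie in different information sets at $s$, and $c_s(\mathbf a)$ and $c_s(\mathbf b)$ are not the same singleton. By changing the profiles from move $s$ onward, we may therefore assume $a_s\ne b_s$. Let $r$ be the first move at which they differ. Their information sets at $s$ differ, so $r<s$. All four items of Definition 2 hold, and hence $r\in\Pi_s$. This contradicts $a_r\ne b_r$.

By the claim and the last remark of Appendix A, for each $F\in\mathcal A_s$ we have, almost surely,
$$m_{\boldsymbol\theta}(a_s\in F\mid\mathbf a_{U_s})=\theta_s(F\mid\mathbf a)=\mathbb E[\theta_s(F\mid\mathbf a)\mid\mathbf a_{\Pi_s}]=m_{\boldsymbol\theta}(a_s\in F\mid\mathbf a_{\Pi_s}).$$
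This is $(s\perp U_s\mid\Pi_s)$. ∎

### B.2 Proposition 2

Let $\kappa_r$ be a conditional distribution of $a_r$ given $\mathcal I'_r$ under $\mu$. By hypothesis, it is also one given $\mathbf a_{U'_r}$. The set
$$\mathbf D_r=\{\mathbf a:\kappa_r(c'_r(\mathbf a)\mid\mathbf a)=1\}$$
belongs to $\mathcal I'_r$. It has measure one by (2), since $a_r\in c'_r(\mathbf a)$ for every profile.

Let $\theta'_r$ equal $\kappa_r$ on $\mathbf D_r$ and follow any fixed strategy profile of $\Gamma'$ elsewhere. Then $\boldsymbol\theta'$ is a strategy profile, and each $\theta'_r$ is a conditional distribution of $a_r$ given $\mathbf a_{U'_r}$ under $\mu$. Hence $m_{\boldsymbol\theta'}=\mu$. ∎

### B.3 Lemma 1

Let $\partial r$ be the set of vertices linked to $r$, which is the same in both graphs. For $r\in W\subseteq T$, let $L(r,W)$ denote the statement
$$(r\perp W\setminus r\mid\partial r\cap W).$$
Let $M(W)$ say that $L(r,\{j\in W:j\le r\})$ holds for every $r\in W$. Define $M'(W)$ in the same way from $<'$. The parents of a vertex are the earlier vertices linked to it, so $M(T)$ and $M'(T)$ are the two factorizations in the lemma.

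We prove $M(W)\iff M'(W)$ by induction on $|W|$. The case $W=\emptyset$ is trivial. Otherwise, let $u$ and $v$ be the last elements of $W$ under $<$ and $<'$, respectively. Then
$$M(W)\iff L(u,W)\wedge M(W\setminus u),\qquad M'(W)\iff L(v,W)\wedge M'(W\setminus v).$$
If $u=v$, the induction hypothesis finishes the step.

If $u\ne v$, put $R=W\setminus\{u,v\}$. By induction, we may replace $M(W\setminus u)$ by $M'(W\setminus u)$ and then split off $v$, which is last under $<'$. Treating $M'(W\setminus v)$ in the same way gives
$$\begin{aligned}
M(W)&\iff L(u,W)\wedge L(v,W\setminus u)\wedge M'(R),\\
M'(W)&\iff L(v,W)\wedge L(u,W\setminus v)\wedge M(R).
\end{aligned}$$
Since $M(R)\iff M'(R)$, it remains to show that
$$L(u,W)\wedge L(v,W\setminus u)\tag{3}$$
is symmetric in $u$ and $v$. Put $P_u=\partial u\cap R$ and $P_v=\partial v\cap R$.

*Case 1: $u$ and $v$ are unlinked.* Then (3) reads $(u\perp R\cup v\mid P_u)\wedge(v\perp R\mid P_v)$. By (1), this is equivalent to the symmetric statement
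$$(u\perp R\mid P_u)\ \wedge\ (u\perp v\mid R)\ \wedge\ (v\perp R\mid P_v).$$

*Case 2: $u$ and $v$ are linked.* Then $v\to u$ in $G$ and $u\to v$ in $G'$. Any $w\in P_u\setminus P_v$ would give $(w,u,v)\in\mathbf S\setminus\mathbf S'$, and any $w\in P_v\setminus P_u$ would give $(w,v,u)\in\mathbf S'\setminus\mathbf S$. So $P_u$ and $P_v$ are the same set $P$, and (3) reads $(u\perp R\mid P\cup v)\wedge(v\perp R\mid P)$. By (1) with $C=R$, this is equivalent to the symmetric statement
$$(\{u,v\}\perp R\mid P).\qquad∎$$

### B.4 Proposition 3 and Corollary 1

Let $\mu$ be an empirical distribution of $\Gamma$. Choose an order $<^*$ for $G^*$. It is also an order for $G$. Then $\mu$ factors along each of the following:

1. $(G,<)$, by Proposition 1;
2. $(G,<^*)$, by Lemma 1 with both graphs equal to $G$;
3. $(G^*,<^*)$, by (1), since $\Pi_r\subseteq\Pi^*_r\subseteq U^*_r$;
4. $(G',<')$, by Lemma 1.

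Proposition 2 with $P_r=\Pi'_r$ now shows that $\mu$ is an empirical distribution of $\Gamma'$. Thus $\Gamma\preceq\Gamma'$.

For the first part of Corollary 1, apply this in both directions. For the second, perfect information means $\mathcal I'_r=\sigma(\mathbf a_{U'_r})$, so Proposition 2 applies to every $\mu$ with $P_r=U'_r$. ∎

### B.5 Proposition 4

(i) If $G^\circ=G$, use Proposition 1. Otherwise, choose $s$ with $\Pi_s\ne\Pi^\circ_s$, and let $r$ be the latest move belonging to just one of these sets. Item 4 for $(r,s)$ is then the same in both definitions, and 2° implies 2. Hence $r\in\Pi_s\setminus\Pi_s^\circ$. Let $\mathbf a$ and $\mathbf b$ witness $r\to s$. By items 1 and 4, they agree on $\Pi^\circ_s$.

Modify any strategy profile at each move $j$ as follows. If $\mathbf a$ and $\mathbf b$ share an information set at $j$, use a fair coin there to choose between $a_j$ and $b_j$. If they do not, play $a_j$ at the information set of $\mathbf a$ and $b_j$ at that of $\mathbf b$. The result is a strategy profile under which both $\mathbf a$ and $\mathbf b$ have positive probability. Their histories at $s$ agree on $\Pi_s^\circ$. By items 2 and 3, these histories are followed with certainty by different actions. So $(s\perp U_s\mid\Pi^\circ_s)$ fails.

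For the last assertion, exact information in PR's sense makes each $\theta_s$ measurable with respect to $\sigma(\mathbf a_{\Pi^\circ_s})$. Every $m_{\boldsymbol\theta}$ then factors along $(G^\circ,<)$.

(ii) By (i), the printed diagram of $\Gamma'$ is $G'$, so $\Gamma'$ has exact information. If $G^\circ=G$, Proposition 3 gives $\Gamma\preceq\Gamma'$. Conversely, suppose $\Gamma\preceq\Gamma'$. Every empirical distribution of $\Gamma$ factors along $(G',<')$ by Proposition 1, and hence along $(G^\circ,<)$ by Lemma 1. Part (i) gives $G^\circ=G$. ∎

## C Footnotes

1. This is our reading of PR's requirement that the feasible action constraint be measurable. It is used only in B.2 and can be dropped. Choose a $\sigma$-compact $\mathbf A_0\subseteq\mathbf A$ of full $\mu$-measure, and replace $c'_r(\mathbf a)$ there by $\{b_r:\mathbf b\in\mathbf A_0,\ \mathbf b_{P_r}=\mathbf a_{P_r}\}$. This is a subset of $c'_r(\mathbf a)$ that contains $a_r$ almost surely. Its graph is measurable because projections of $\mathbf A_0$ are $\sigma$-compact.

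2. This is automatic when $\mathbf A$ is countable. A game with no strategy profile could not imitate a game that has one.

3. The other half is not needed here, and the usual examples prove it. If $i$ and $j$ are linked in only one graph, let $a_i=a_j$ be a fair bit. If the links agree and $(i,j,k)$ lies in only one of $\mathbf S$ and $\mathbf S'$, let $a_i$ and $a_k$ be independent fair bits and let $a_j$ be their sum modulo 2. Keep all other coordinates constant. The distribution factors along the graph that has the link or triple. In the other graph, factorization fails at the last nonconstant coordinate.
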